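\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Flin}{\mathcal{F}_{\mathrm{Lin}}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Was}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Kol}{Kol}
\DeclareMathOperator{\Rad}{Rad}
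\DeclareMathOperator{\OPT}{OPT}

\title{Learning under Statistical Parity Admits an Exact Convex Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical parity is a nonconvex constraint, so no convex penalty vanishes exactly on the fair predictors. We show that fair regression is nonetheless a convex problem. In the first part, we construct a closed-form penalty that vanishes exactly on the fair predictors and keeps the penalized least-squares or logistic risk convex for every data distribution. When the regression function has continuous group laws, the unique minimizer is the optimal fair predictor. We prove that this penalty is essentially unique, and that only the losses of generalized linear models admit one. In the second part, we show that a single convex program, followed by a randomization step, competes at the usual statistical rate with all fair mixtures from a convex class. Finally, we attach a degree to each convex loss. Under a standard assumption on sparse parities, one can compete with the fair linear predictors in polynomial time if and only if this degree is finite. In particular, fair quantile regression is intractable.
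\end{abstract}

\textbf{Keywords:} push-forward, statistical parity, convexity, exact penalty, convex order, computational complexity

\section{Introduction}

A penalty need not be convex for the penalized problem to be convex. This article works out what that observation gives for group fairness: \emph{least-squares and logistic regression under statistical parity are equivalent to an explicit convex problem, which is essentially unique.}

Let $P_s$ be the law of the inputs in the protected group $s$. A predictor $f$ satisfies statistical parity if the push-forward measures $f_\sharp P_s$ coincide. \citet{delara} called such functions \emph{equalizing maps}. They proved that these maps rarely form a convex set, so that no convex function can measure the deviation from parity. They concluded that no choice of penalty makes fair learning convex for all data distributions, and asked for guidance on building convex alternatives.

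Their theorems concern the penalty alone, and the conclusion fails for the whole objective. Take labels and predictions in $[0,1]$, and let $\pi_s$ and $\E_s$ be the weight of group $s$ and the expectation within it. Since $u^2/2=\int_0^1(u-t)_+\dd t$, half the mean square error equals, up to a constant,
\[
\int_0^1\sum_s\pi_s\,\E_s[(f-t)_+]\dd t-\E[Yf].
\]
Now replace the average over the groups by a maximum:
\begin{equation}\label{eq:intro}
\int_0^1\max_s\,\E_s[(f-t)_+]\dd t-\E[Yf].
\end{equation}
The new objective is convex, and it equals the old one exactly when $f$ is fair. We prove that its minimizer is the most accurate fair predictor. We then determine which penalties and which losses allow such a formulation, and what it implies for learning from samples.

Earlier convex penalties for fairness are proxies, such as covariances or pairwise differences \citep{zafar,berk}, and relaxations of this kind can return unfair models \citep{lohaus}. The optimal fair predictor itself is known to be a rearrangement of the regression function \citep{legouic,chzhen}; see \citet{feng} and \citet{wang} for other losses and approximate parity. That description leads to two-stage methods, which rely on a good first-stage fit. For an arbitrary class of models, \citet{agarwal} reduce the problem to cost-sensitive classification, and \citet{hu} handle nonconvex group constraints through accuracy on all level sets of the competing predictors. Both approaches call on nonconvex subproblems. The closest work to ours is by \citet{deza}, who convexify the loss jointly with the threshold indicators of a mixed-integer model. They obtain a conic relaxation, and convex hull descriptions for a single observation or a single feature.

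The idea of offsetting a nonconvex penalty by the curvature of the data term goes back to \citet{blake}. For a squared Hilbert norm, an abstract penalty of this kind is given by the quadratic envelope \citep{carlsson}, which is generally as hard to evaluate as the original problem. Our contribution is to show that for statistical parity there is an explicit one, which depends only on the output laws and can be estimated from samples. The main tool is the theorem of \citet{strassen}.

\paragraph{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the setting and recalls the calculus of stop-loss transforms.
\item Section~\ref{sec:penalty} constructs the penalty (Theorem~\ref{thm:main}), proves its uniqueness (Theorem~\ref{thm:unique}), characterizes the losses that admit one (Theorem~\ref{thm:losses}), and treats vector outputs (Theorem~\ref{thm:vector}).
\item Section~\ref{sec:learning} gives finite-sample guarantees under general push-forward constraints (Theorem~\ref{thm:learning}), then classifies convex losses by the complexity of fair linear regression (Theorem~\ref{thm:dichotomy}).
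\item Appendix~\ref{app:degree} contains the algorithm for losses of finite degree.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

This section states what we require of a penalty and collects the tools used in the proofs.

\subsection{Notations and definitions}

The input is $W=(X,S)$, where $X\in\R^d$ and $S\in[K]:=\{1,\dots,K\}$, with $K\ge2$ and $\pi_s:=\PP(S=s)>0$. We write $P_s$ and $\E_s$ for the law of $W$ and the expectation given $S=s$. Except in Section~\ref{sec:vector}, predictors belong to the set $\G$ of Borel functions from $\R^d\times[K]$ to $[0,1]$. As in \citet{delara}, they may depend on $S$. The \emph{fair} predictors are the equalizing maps
\[
\Eq:=\{f\in\G\mid f_\sharp P_1=\dots=f_\sharp P_K\}.
\]
A \emph{label} is a bounded random variable $Y$ with values in a set $\mathcal Y\subseteq\R$. The \emph{regression function} is $\eta(w):=\E[Y\mid W=w]$. A loss $\ell:[0,1]\times\mathcal Y\to\R$ defines the risk $\LL(f):=\E[\ell(f(W),Y)]$. We often omit the argument $W$.

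A \emph{randomized predictor} is a variable $U\in[0,1]$ drawn from a Markov kernel at $W$, conditionally independently of $Y$. Its risk is $\LL(U):=\E[\ell(U,Y)]$, its \emph{mean} is the function $\E[U\mid W=\cdot\,]$, and its \emph{group laws} are its laws given $S=s$. It is fair if these laws coincide.

A measure is \emph{continuous} if it has no atoms. We denote by $\Was_1,\Was_2$ the Wasserstein distances and by $\Kol$ the uniform distance between distribution functions. On $[0,1]$, $\Was_1$ is the $L^1$ distance between distribution functions, so $\Was_1\le\Kol$.

\begin{definition}[exact and convexity-preserving penalties]\label{def:penalty}
Fix the loss and the law of $W$. A \emph{penalty} is a function $\Lambda:\G\to[0,+\infty]$ that vanishes on $\Eq$. It is \emph{exact} if $\inf_\G(\LL+\Lambda)=\inf_\Eq\LL$ for every label. It is \emph{convexity-preserving} if $\LL+\Lambda$ is convex for every label.
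\end{definition}

Each property is trivial to obtain alone, by taking $\Lambda=+\infty$ outside $\Eq$ or $\Lambda=0$. Note that a penalty may depend on the law of the inputs, but not on the labels.

\begin{definition}[canonical loss]
A loss is \emph{canonical} if $\mathcal Y=[0,+\infty)$ and $\ell(u,y)=A(u)-uy$, where
\[
A(u)=\int_{[0,1]}(u-t)_+\,\alpha(\mathrm dt)
\]
for a finite nonnegative measure $\alpha$.
\end{definition}

Equivalently, $A$ is convex, nondecreasing, Lipschitz, and null at $0$. It is strictly convex if and only if $\alpha$ has full support. The sign conditions are a normalization, since adding $cu$ to $A$ and $c$ to $y$ leaves the loss unchanged. Up to rescaling and to terms free of $u$, canonical losses include the squared loss, for which $\alpha$ is the Lebesgue measure. They also include the logistic and Poisson losses on any bounded range of scores.

\subsection{Stop-loss calculus}

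For probability measures $\mu,\nu$ on $[0,1]$, define the \emph{stop-loss transform} $C_\mu$ and the gap $\Delta(\mu,\nu)$ by
\[
C_\mu(t):=\int(u-t)_+\dd\mu(u),\qquad
\Delta(\mu,\nu):=\max_{t\in[0,1]}\big(C_\mu(t)-C_\nu(t)\big)\ge0.
\]
The theorem of \citet{strassen} states that if $C_\mu\le C_\nu$, then there exist $V\sim\mu$ and $U\sim\nu$ with $\E[U\mid V]\ge V$. We use the following classical facts; item (ii) is the lattice property of the increasing convex order \citep{kertz}.

\begin{proposition}[basic stop-loss calculus]\label{prop:calculus}
Let $\mu,\nu,\mu_1,\dots,\mu_K$ be probability measures on $[0,1]$.
\begin{itemize}
\item[(i)] $C_\mu$ is continuous and determines $\mu$. Moreover, $\int A\dd\mu=\int C_\mu\dd\alpha$ and $|C_\mu-C_\nu|\le\Was_1(\mu,\nu)$.
\item[(ii)] There is a probability measure $\rho$ on $[0,1]$ with $C_\rho=\max_sC_{\mu_s}$.
\item[(iii)] There is a Markov kernel $M$ sending $\mu$ to $\nu$ whose mean $m(v):=\int u\,M(v,\mathrm du)$ satisfies $\int(v-m(v))_+\dd\mu(v)\le\Delta(\mu,\nu)$.
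\end{itemize}
\end{proposition}

\begin{proof}
We have $C_\mu(t)=\int_t^1\mu((v,1])\dd v$. With Fubini's theorem, this gives (i). It also shows that the stop-loss transforms are exactly the convex, nonincreasing, $1$-Lipschitz functions that vanish at $1$. This class is stable under maxima, which gives (ii).

For (iii), put $\Delta:=\Delta(\mu,\nu)\le C_\mu(0)$ and choose $c\in[0,1]$ with $C_\mu(c)=\Delta$. If $V\sim\mu$, then $\min(V,c)$ has stop-loss transform $(C_\mu-\Delta)_+\le C_\nu$. Strassen's theorem applied to $\min(V,c)$ gives a kernel with $m(v)\ge\min(v,c)$ for $\mu$-almost every $v$. Hence $\int(v-m(v))_+\dd\mu\le C_\mu(c)=\Delta$.
\end{proof}

We also need the rearrangement inequality. If $U$ and $H$ are bounded variables with quantile functions $r$ and $q$, then
\begin{equation}\label{eq:rearr}
\E[UH]\le\int_0^1rq.
\end{equation}
Indeed, after a shift making both variables nonnegative, $\E[UH]=\iint_{a,b>0}\PP(U>a,H>b)\dd a\dd b$, and the integrand is largest for the comonotone coupling. Equality forces this coupling. If $H$ has a continuous distribution function $F$, equality therefore means that $U=r(F(H))$ almost surely.

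\section{An exact penalty that preserves convexity}\label{sec:penalty}

This section settles the existence and the uniqueness of penalties having both properties of Definition~\ref{def:penalty}. The loss is canonical in Sections~\ref{sec:construction} and~\ref{sec:uniqueness}.

\subsection{The stop-loss penalty}\label{sec:construction}

We start from the configuration that \citet{delara} used to prove nonconvexity.

\begin{example}[the room left by the risk]\label{ex:swap}
Let $K=2$ and $\pi_1=\pi_2=1/2$, with $X$ uniform on $[0,1]$ in both groups, and let $A(u)=u^2/2$. Let $h(x)$ equal $1/2-\delta$ for $x<1/2$ and $1/2+\delta$ otherwise. Define $f_1:=h$ in both groups. Define $f_2:=h$ in the first group and $f_2:=1-h$ in the second. Both predictors are fair, while their midpoint is not. For every label, however, the risk of the midpoint lies $\delta^2/4$ below the average of $\LL(f_1)$ and $\LL(f_2)$. A penalty can charge that much at the midpoint without contradicting convexity.
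\end{example}

For $f\in\G$, write $C_s^f(t):=\E_s[(f-t)_+]$. We define the \emph{stop-loss penalty} as
\begin{equation}\label{eq:gamma}
\Gamma(f):=\int_{[0,1]}\Big(\max_sC_s^f(t)-\sum_s\pi_sC_s^f(t)\Big)\,\alpha(\mathrm dt).
\end{equation}
For two groups of equal weight, it is $\frac12\int|C_1^f-C_2^f|\dd\alpha$. It charges exactly $\delta^2/4$ in Example~\ref{ex:swap}. For empirical measures the functions $C_s^f$ are piecewise affine, and one sort of the predictions suffices to compute them.

\begin{theorem}[exact convex formulation of statistical parity]\label{thm:main}
For every canonical loss, every law of $W$, and every label, the following properties hold.
\begin{itemize}
\item[(i)] $\Gamma$ is a finite penalty. If $A$ is strictly convex, then $\Gamma(f)=0$ if and only if $f\in\Eq$.
\item[(ii)] $\LL+\lambda\Gamma$ is convex on $\G$ for every $\lambda\in[0,1]$.
\item[(iii)] For every $f\in\G$ there is a fair randomized predictor $U_f$, drawn from $(f(W),S)$ without using the labels, such that $\LL(U_f)\le\LL(f)+\Gamma(f)$. Conversely, every fair randomized predictor $U$ with mean $f$ satisfies $\LL(f)+\Gamma(f)\le\LL(U)$.
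\item[(iv)] If the measures $P_s$ are continuous, then $\min_\G(\LL+\Gamma)=\min_\Eq\LL$.
\item[(v)] If $A$ is strictly convex and the measures $\eta_\sharp P_s$ are continuous, then the two problems in (iv) have the same almost-everywhere unique solution.
\end{itemize}
\end{theorem}

The central item is (iii). Each group law of $f$ can be spread out into a common law, and $\Gamma(f)$ pays for this operation. Consequently, no predictor has a penalized risk below the optimal fair risk. To identify the minimizer we use the next lemma, which is due to \citet{legouic} and \citet{chzhen} for the squared loss. We include a proof because we need randomized competitors.

\begin{lemma}[optimal fair predictor]\label{lem:opt}
Let $\eta$ be a bounded Borel function of any sign, and set $\LL_\eta(U):=\E[A(U)-U\eta]$. Let $q_s$ be the quantile function of $\eta_\sharp P_s$, and put
\[
\bar q:=\sum_s\pi_sq_s,\qquad \OPT(\eta):=\int_0^1\min_{u\in[0,1]}\big(A(u)-u\bar q(\tau)\big)\dd\tau.
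\]
Every fair randomized predictor satisfies $\LL_\eta(U)\ge\OPT(\eta)$. If the $P_s$ are continuous, some $f^\star\in\Eq$ attains this bound. If $A$ is strictly convex and the $\eta_\sharp P_s$ are continuous, then equality forces $U=f^\star(W)$ almost surely.
\end{lemma}

\begin{proof}
Let $r$ be the quantile function of the common group law of $U$. Then
\begin{equation}\label{eq:decomp}
\LL_\eta(U)=\int_0^1\big(A(r)-r\bar q\big)+\sum_s\pi_s\Big(\int_0^1rq_s-\E_s[U\eta]\Big).
\end{equation}
The first term is at least $\OPT(\eta)$, and the others are nonnegative by \eqref{eq:rearr}.

Let $F_s$ be the distribution function of $\eta_\sharp P_s$. If $P_s$ is continuous, there is a function $\tau_s$ of the input that is uniform under $P_s$ and satisfies $\eta=q_s(\tau_s)$ almost surely. To build it, map each level set $\{\eta=v\}$ of positive mass uniformly onto $(F_s(v-),F_s(v))$, and take $\tau_s:=F_s(\eta)$ elsewhere. Let $u_A(v)$ be the smallest minimizer of $u\mapsto A(u)-uv$. Then $f^\star:=u_A(\bar q(\tau_S))$ is fair and $\LL_\eta(f^\star)=\OPT(\eta)$.

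Under the last assumptions, equality forces $r=u_A\circ\bar q$ almost everywhere through the first term of \eqref{eq:decomp}. It forces $U=r(F_S(\eta))$ through the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integrand in \eqref{eq:gamma} is continuous and nonnegative. It vanishes identically if and only if the $C_s^f$ coincide, that is, if and only if $f\in\Eq$. Since $\alpha$ has full support when $A$ is strictly convex, (i) follows.

By Proposition~\ref{prop:calculus}(i), $\E[A(f)]=\int\sum_s\pi_sC_s^f\dd\alpha$. Therefore
\begin{equation}\label{eq:phi}
\LL(f)+\Gamma(f)=\Phi(f)-\E[f\eta],\qquad \Phi(f):=\int\max_sC_s^f\dd\alpha.
\end{equation}
Each map $f\mapsto C_s^f(t)$ is convex, so $\Phi$ is convex. Writing $\LL+\lambda\Gamma=(1-\lambda)\LL+\lambda(\LL+\Gamma)$ gives (ii).

For (iii), let $\rho_f$ have stop-loss transform $\max_sC_s^f$. Then $\int A\dd\rho_f=\Phi(f)$ and $\Delta(f_\sharp P_s,\rho_f)=0$. Let $M_s$ be the kernel from $f_\sharp P_s$ to $\rho_f$ given by Proposition~\ref{prop:calculus}(iii), and draw $U_f\sim M_S(f(W),\cdot)$. All group laws of $U_f$ equal $\rho_f$, and its mean $m_f$ satisfies $m_f\ge f$ almost surely. As $\eta\ge0$,
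\begin{equation}\label{eq:gap}
\LL(f)+\Gamma(f)-\LL(U_f)=\E[(m_f-f)\eta]\ge0.
\end{equation}
Conversely, let $U$ be fair with law $\rho$ and mean $f$. Jensen's inequality gives $C_s^f\le C_\rho$ for all $s$. Hence $\Phi(f)\le\E[A(U)]$, while $\E[f\eta]=\E[UY]$.

By (iii) and Lemma~\ref{lem:opt}, $\LL+\Gamma\ge\OPT(\eta)$ on $\G$, with equality at $f^\star\in\Eq$. This proves (iv).

For (v), let $f$ minimize $\LL+\Gamma$. Then $\LL(U_f)=\OPT(\eta)$, so $U_f=f^\star(W)$ and $m_f=f^\star$. Now \eqref{eq:gap} reads $\E[(f^\star-f)\eta]=0$, with $f\le f^\star$. Since $\eta$ is nonnegative with continuous laws, it is almost surely positive. Thus $f=f^\star$ almost surely.
\end{proof}

\begin{remark}[ties]
The continuity assumption in (v) cannot be dropped. In Example~\ref{ex:swap}, take $Y=\one_{\{X\ge1/2\}}$ in the first group, $Y=1/2$ in the second, and $\delta=1/4$. Both $f_1$ and $f_2$ are optimal, so any convex objective that they minimize is also minimized by their unfair midpoint. In such cases, (iii) still turns every minimizer into an optimal fair randomized predictor.
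\end{remark}

Item (v) is stable: near-minimizers are close to $f^\star$, without any randomization.

\begin{proposition}[stability of the minimizer]\label{prop:stability}
Let $A(u)=u^2/2$ and $Y\in[0,1]$. Suppose that each $\eta_\sharp P_s$ has a density bounded by $B$. Then, for every $f\in\G$,
\[
\big(\E|f-f^\star|\big)^2\le8B\,\big(\LL(f)+\Gamma(f)-\LL(f^\star)\big).
\]
\end{proposition}

\begin{proof}
Let $U:=U_f$ have quantile function $r$. Put $\tau:=F_S(\eta)$, which is uniform in each group, so that $f^\star=\bar q(\tau)$. By \eqref{eq:decomp} and \eqref{eq:gap}, $\LL(f)+\Gamma(f)-\LL(f^\star)$ is the sum of
\[
e_1:=\tfrac12\int_0^1(r-\bar q)^2,\qquad e_2:=\E[(r(\tau)-U)\eta],\qquad e_3:=\E[(m_f-f)\eta].
\]
First, $\E|r(\tau)-f^\star|\le\sqrt{2e_1}$.

Second, $t\mapsto q_s(t)-t/B$ is nondecreasing. Applying \eqref{eq:rearr} in each group gives
\[
Be_2\ge\E[(r(\tau)-U)\tau]=\int_0^1\E\big[(\one_{\{r(\tau)>a\}}-\one_{\{U>a\}})\tau\big]\dd a.
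\]
Fix $a$ and write $\{r(\tau)>a\}=\{\tau>c\}$ up to a null set. The events $\{\tau>c,U\le a\}$ and $\{\tau\le c,U>a\}$ have the same probability $p_a$. The integrand is the integral of $|\tau-c|$ over their union, which is at least $p_a^2$. Hence $\E|U-r(\tau)|=2\int_0^1p_a\dd a\le2\sqrt{Be_2}$.

Third, $\eta\ge\tau/B$ and $0\le m_f-f\le1$. Thus $Be_3\ge\E[(m_f-f)\tau]\ge\frac12(\E[m_f-f])^2$.

Finally, $\E|m_f-f^\star|\le\E|U-f^\star|$ by Jensen's inequality. Therefore
\[
\E|f-f^\star|\le\sqrt{2e_1}+2\sqrt{Be_2}+\sqrt{2Be_3}\le\sqrt{(2+6B)(e_1+e_2+e_3)},
\]
and $B\ge1$ concludes the proof.
\end{proof}

\subsection{Uniqueness}\label{sec:uniqueness}

Exactness asks for a large penalty, and convexity for a small one. The two requirements meet at $\Gamma$.

\begin{theorem}[uniqueness of the stop-loss penalty]\label{thm:unique}
Let the loss be canonical and the measures $P_s$ be continuous. Let $\Lambda$ be a penalty.
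\begin{itemize}
\item[(i)] If $\Lambda$ is exact, then $\Lambda\ge\Gamma$ on $\G$.
\item[(ii)] If $\Lambda$ is convexity-preserving and lower semicontinuous in $L^1$, then $\Lambda(f)\le\Gamma(f)$ whenever $\E_1[f]=\dots=\E_K[f]$.
\end{itemize}
\end{theorem}

The restriction in (ii) is necessary, since one can add to $\Gamma$ any norm of the gaps between group means. For strictly convex $A$, the theorem shows that $\lambda\Gamma$ is not exact if $\lambda<1$ and is not convexity-preserving if $\lambda>1$. There is thus no parameter to tune. The proof of (i) builds a label for which a given predictor is optimal, and the proof of (ii) is by duality.

\begin{proof}
(i) Fix $f\in\G$, and let $s(t)$ be the smallest index maximizing $C_s^f(t)$. Define the bounded nonnegative function
\[
\eta(x,s):=\pi_s^{-1}\,\alpha\big(\{t\mid t<f(x,s),\ s(t)=s\}\big).
\]
For every $g\in\G$, the convexity of $u\mapsto(u-t)_+$ yields
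\[
\Phi(g)\ge\int C^g_{s(t)}(t)\,\alpha(\mathrm dt)\ge\Phi(f)+\int\E_{s(t)}\big[(g-f)\one_{\{f>t\}}\big]\,\alpha(\mathrm dt)=\Phi(f)+\E[(g-f)\eta].
\]
So $f$ minimizes $\LL+\Gamma$ for the label $Y:=\eta(W)$. As both penalties are exact, $\LL(f)+\Gamma(f)=\inf_\Eq\LL\le\LL(f)+\Lambda(f)$.

(ii) Suppose that the group means of $f$ coincide. The mean of $\rho_f$ is $\max_sC_s^f(0)$, which is their common value. Since $m_f\ge f$, it follows that $m_f=f$ almost surely.

The function $\Psi(g):=\E[A(g)]+\Lambda(g)$, extended by $+\infty$ outside $\G$, is proper, convex, and lower semicontinuous on $L^1$. For any real $c<\Psi(f)$, there is therefore $\eta\in L^\infty$ such that $\Psi(g)\ge c+\E[(g-f)\eta]$ for all $g$. Take for $g$ the predictor $f^\star$ that Lemma~\ref{lem:opt} associates to $\eta$. As $\Lambda(f^\star)=0$,
\[
c-\E[f\eta]\le\OPT(\eta)\le\LL_\eta(U_f)=\Phi(f)-\E[f\eta].
\]
Hence $\Psi(f)\le\Phi(f)$, which means $\Lambda(f)\le\Gamma(f)$.
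\end{proof}

\subsection{Other losses}\label{sec:losses}

We now ask whether a similar penalty exists for other convex losses, such as those of quantile or robust regression.

\begin{definition}[regular loss and degree]
A bounded Borel loss with $\mathcal Y\subseteq[0,1]$ is \emph{regular} if two conditions hold. Each $\ell(\cdot,y)$ is convex and $1$-Lipschitz. At every $u\in(0,1)$, some $\ell(\cdot,y)$ has a negative subgradient and some has a positive one.

The \emph{degree} of the loss is the least integer $q$ such that all differences $\ell(\cdot,y)-\ell(\cdot,y')$ are polynomials of degree at most $q$. It is $+\infty$ if there is no such integer.
\end{definition}

The subgradient condition says that labels can pull a prediction in either direction. The squared, logistic, and Poisson losses have degree one. For $\mathcal Y=[0,1]$ and $r\ge1$, the loss $|u-y|^r/r$ has degree $r-1$ if $r$ is an even integer, and infinite degree otherwise. The pinball losses have infinite degree, as do the Huber losses with threshold below $1$.

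\begin{theorem}[losses with an exact convex formulation]\label{thm:losses}
A regular loss admits an exact convexity-preserving penalty for every law of $W$ with continuous $P_s$ if and only if it has degree one.
\end{theorem}

For the necessity, we let a large group dictate the output law and use a small group to probe the curvature of the loss. The next lemma provides this construction, which serves again in Section~\ref{sec:complexity}. We write $\ell(u,\nu):=\int\ell(u,y)\dd\nu(y)$. For two groups, $\Kol(U)$ denotes the Kolmogorov distance between the group laws of $U$.

\begin{lemma}[prescribing the optimal output law]\label{lem:pin}
Let $\ell$ be regular, $\nu$ be a finitely supported law on $\mathcal Y$, and $I\subset(0,1)$ be finite. There exist weights $\pi_1,\pi_2>0$ with sum one and finitely supported laws $(\nu_c)_{c\in I}$ with the following property. Let $h$ be an $I$-valued function of the input. Suppose that, given $W$, the label has law $\nu$ in group $1$ and law $\nu_{h(W)}$ in group $2$. Then every randomized predictor satisfies
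\[
\LL(U)+\Kol(U)\ge L_0:=\E_2\big[\pi_1\ell(h,\nu)+\pi_2\ell(h,\nu_h)\big].
\]
Every $f\in\Eq$ that equals $h$ in group $2$ has risk $L_0$.
\end{lemma}

\begin{proof}
At each $c\in I$, pick a subgradient $g_0\in[-1,1]$ of $\ell(\cdot,\nu)$, and two labels with subgradients $g_-<0<g_+$. Choose $\pi_1/\pi_2\le\min(-g_-,g_+)$ for all $c\in I$. Then some mixture $\nu_c$ of the two labels gives the subgradient $-\pi_1g_0/\pi_2$ at $c$. Hence $c$ minimizes the convex function $\pi_1\ell(\cdot,\nu)+\pi_2\ell(\cdot,\nu_c)$.

Since $\ell(\cdot,\nu)$ is $1$-Lipschitz, $\E_1[\ell(U,\nu)]\ge\E_2[\ell(U,\nu)]-\Kol(U)$. Thus
\[
\LL(U)+\Kol(U)\ge\E_2\big[\pi_1\ell(U,\nu)+\pi_2\ell(U,\nu_h)\big]\ge L_0.
\]
Both inequalities are equalities for a fair $f$ that equals $h$ in group $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losses}]
Suppose that the degree is one, and fix a label $y_0$. Then $\ell(u,y)=\ell(u,y_0)+c(y)-u\phi(y)$ with $|\phi|\le2$. Up to terms free of $u$, this is the canonical loss with $A(u):=\ell(u,y_0)-\ell(0,y_0)+2u$ and label $\phi(Y)+2$. Theorem~\ref{thm:main} applies.

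Conversely, fix $0<a<b<1$ and two labels $y,y'$. Set
\[
j(y):=\tfrac12\ell(a,y)+\tfrac12\ell(b,y)-\ell\big(\tfrac{a+b}2,y\big).
\]
Take the weights of Lemma~\ref{lem:pin} for $\nu=\delta_y$ and $I=\{a,b\}$. Let $X$ be uniform on $[0,1]$ in both groups, and let $\Lambda$ be an exact convexity-preserving penalty for this input law. Let $h$ equal $a$ on $[0,1/2)$ and $b$ elsewhere. Define $f_1:=h$ in both groups, and obtain $f_2$ from $f_1$ by using $a+b-h$ in group $1$. Both are fair. Put $f:=(f_1+f_2)/2$.

For the label of the lemma, $f_1$ is an optimal fair predictor. Exactness gives $\Lambda(f)\ge\LL(f_1)-\LL(f)=\pi_1j(y)$. For the constant label $y'$, convexity gives $\Lambda(f)\le\frac12\LL(f_1)+\frac12\LL(f_2)-\LL(f)=\pi_1j(y')$.

Hence $j(y)\le j(y')$, and exchanging the labels gives equality. So $\ell(\cdot,y)-\ell(\cdot,y')$ is midpoint affine. Being continuous, it is affine. Regularity excludes degree zero.
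\end{proof}

\subsection{Vector-valued predictors}\label{sec:vector}

In this subsection only, predictors and labels are square integrable with values in $\R^p$, and $\LL(f):=\E\norm{f-Y}^2$. This is the fair regression problem considered by \citet{delara}. Definition~\ref{def:penalty} is understood accordingly.

Write $\mu\preceq\rho$ if $\int\varphi\dd\mu\le\int\varphi\dd\rho$ for every convex Lipschitz $\varphi$. By \citet{strassen}, this holds if and only if there exist $V\sim\mu$ and $U\sim\rho$ with $\E[U\mid V]=V$. With $\inf\emptyset=+\infty$, define
\[
\Gamma_2(f):=\inf\Big\{\int\norm u^2\dd\rho(u)\ \Big|\ f_\sharp P_s\preceq\rho\text{ for all }s\Big\}-\E\norm f^2.
\]

\begin{theorem}[exact convex formulation in any output dimension]\label{thm:vector}
The following properties hold.
\begin{itemize}
\item[(i)] $\Gamma_2$ is nonnegative, lower semicontinuous in $L^2$, and vanishes exactly on $\Eq$.
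\item[(ii)] $\LL+\Gamma_2$ is convex.
\item[(iii)] If the measures $\eta_\sharp P_s$ have Lebesgue densities, then $\LL+\Gamma_2$ has a unique minimizer, which is the optimal fair predictor.
\item[(iv)] If the $P_s$ are continuous, then $\Gamma_2$ is the only lower semicontinuous penalty that is exact and convexity-preserving.
\end{itemize}
\end{theorem}

\begin{proof}
By Strassen's theorem and Jensen's inequality, $\rho$ is feasible if and only if it is the law of a fair randomized predictor $U$ with mean $f$. Such a predictor satisfies $\E\norm U^2-\E\norm f^2=\E\norm{U-f}^2=\LL(U)-\LL(f)$. Therefore
\begin{equation}\label{eq:vector}
\LL(f)+\Gamma_2(f)=\inf\{\LL(U)\mid U\text{ is fair with mean }f\}.
\end{equation}
Choosing between two fair predictors with an independent coin preserves fairness, and averages both the means and the risks. This proves (ii).

If $f$ is fair, then $U=f(W)$ shows that $\Gamma_2(f)=0$. In general, $\Gamma_2(f)\ge\inf_\rho\sum_s\pi_s\Was_2^2(f_\sharp P_s,\rho)$, which is positive outside $\Eq$. Next, let $f_n\to f$ in $L^2$, and let $\rho_n$ be feasible for $f_n$ with bounded second moments. A subsequence converges in $\Was_1$, and its limit is feasible for $f$. Second moments are lower semicontinuous, which proves (i). Taking $f_n=f$ shows that the infimum in \eqref{eq:vector} is attained when finite.

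Under the assumption of (iii), the function $\rho\mapsto\sum_s\pi_s\Was_2^2(\eta_\sharp P_s,\rho)$ has a unique minimizer $\rho^\star$ \citep{agueh}. The optimal coupling of $\eta_\sharp P_s$ with $\rho^\star$ is unique and induced by a map $T_s$ \citep{brenier}. Since $\LL(U)=\E\norm{U-\eta}^2$ up to a constant, $f^\star:=T_S(\eta)$ is the only optimal fair randomized predictor. Now (iii) follows from \eqref{eq:vector} and attainment.

For (iv), consider the $L^2$ distances from $\eta$ to the fair predictors and to the fair randomized predictors. Both are $1$-Lipschitz in $\eta$, and they agree under the assumption of (iii). When the $P_s$ are continuous, that assumption holds on a dense subset of $L^2$: on each level set of a simple function, within each group, add a small function with uniform law on a cube. So the two distances always agree, and $\Gamma_2$ is exact.

Finally, let $\Lambda$ be any penalty with the stated properties. Then $\Psi(f):=\E\norm f^2+\Lambda(f)$ is proper, convex, and lower semicontinuous. Exactness prescribes $\inf_f(\Psi(f)-2\E\langle f,\eta\rangle)$ for all $\eta\in L^2$. By the Fenchel--Moreau theorem, this determines $\Psi$.
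\end{proof}

\begin{remark}[the Zolotarev distance]
Let $Z_2(\mu,\nu)$ be the supremum of $\int\varphi\dd(\mu-\nu)$ over the functions $\varphi$ with $1$-Lipschitz gradient. \citet{bolbotowski} proved that, when $\mu$ and $\nu$ have the same mean, the least second moment of a law dominating both is $Z_2(\mu,\nu)$ plus the average of their second moments. For two groups of equal weight, the objective of Theorem~\ref{thm:vector} is therefore
\[
\E\norm{f-Y}^2+Z_2(f_\sharp P_1,f_\sharp P_2).
\]
\end{remark}

\section{Application to machine learning}\label{sec:learning}

We return to scalar predictors and restrict them to a class $\F\subseteq\G$, which need not contain $\eta$ or $f^\star$. The minimizer of $\LL+\Gamma$ over $\F$ may then be unfair. By Theorem~\ref{thm:main}(iii), its randomization is fair and at least as accurate as every fair member of $\F$. Fitting first and rearranging afterward offers no such guarantee.

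\begin{example}[failure of the two-stage method]
Take two groups of equal weight, and let $\xi$ be uniform on $[-1,1]$. Let $(X,Y)=(\xi,(1+\xi)/2)$ in the first group and $(X,Y)=(\xi/2,(1-\xi)/2)$ in the second. The least-squares fit among the functions $1/2+\theta x$ has $\theta=1/5$. Transporting its group laws to their barycenter gives $1/2+3\xi/20$. Its mean square error is $1/12+3/400$, while that of the fair constant $1/2$ is $1/12$.
\end{example}

\subsection{Learning under push-forward constraints}\label{sec:finite}

Let the loss be canonical with $\alpha([0,1])\le1$, and let $Y\in[0,1]$. We treat all constraints on the group laws at once. Let $\mathcal R$ be a nonempty set of admissible tuples $\rho=(\rho_1,\dots,\rho_K)$ of laws on $[0,1]$. The diagonal corresponds to equalizing maps, and a singleton to transport maps. Approximate parity in the sense of \citet{agarwal} corresponds to the convex set
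\begin{equation}\label{eq:slack}
\Kol\Big(\rho_s,\sum_{s'}\pi_{s'}\rho_{s'}\Big)\le\varepsilon_s\qquad\text{for all }s.
\end{equation}
We describe a randomized predictor only by its mean and its group laws, and set
\[
J(f,\rho):=\sum_s\pi_s\Big(\int A\dd\rho_s+\Delta(f_\sharp P_s,\rho_s)-\E_s[Yf]\Big).
\]
The term $\Delta$ penalizes the violation of a stochastic dominance constraint, of the kind studied by \citet{dentcheva}.

The weights $\pi_s$ are taken as known; replacing them by estimates $\hat\pi_s$ changes $J$ by at most $2\sum_s|\hat\pi_s-\pi_s|$. The procedure has three steps.
\begin{enumerate}
\item Draw $n_s$ labeled examples from each group, and let $\hat J$ be the empirical version of $J$. Find $(\hat f,\hat\rho)\in\F\times\mathcal R$ minimizing $\hat J$ up to an error $\varepsilon$.
\item In each group, draw $2n_s+1$ unlabeled inputs and score them with $\hat f$. Sort the first $n_s+1$ scores as $v_{s,1}\le\dots\le v_{s,n_s+1}$. Let $M_s$ be the kernel of Proposition~\ref{prop:calculus}(iii) from their empirical law to $\hat\rho_s$. Keep the other $n_s$ scores as references.
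\item Given a new input from group $s$, compute the rank $j\in[n_s+1]$ of its score among the references. Ties are broken by independent uniform marks attached to all inputs. Output $\hat U\sim M_s(v_{s,j},\cdot)$.
\end{enumerate}
The use of randomized ranks to obtain exact finite-sample fairness is due to \citet{chzhenschreuder}. Below, $\Rad_s:=\E\sup_{f\in\F}|n_s^{-1}\sum_{i\le n_s}\epsilon_if(W_i)|$, with independent $W_i\sim P_s$ and uniform signs $\epsilon_i$. Suprema and selections are assumed measurable.

\begin{theorem}[convex learning under push-forward constraints]\label{thm:learning}
For every data distribution, the following properties hold.
\begin{itemize}
\item[(i)] $\hat J$ is jointly convex in $(f,\rho)$. Moreover, $J(f,\rho)=\LL(U)$ for every randomized predictor $U$ with mean $f$ and group laws $\rho$.
\item[(ii)] Given the labeled sample, the group laws of $\hat U$ are exactly $\hat\rho\in\mathcal R$. Given the unlabeled sample as well, its law in group $s$ is at expected Kolmogorov distance at most $2/\sqrt{n_s}$ from $\hat\rho_s$.
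\item[(iii)] On average over the samples,
\[
\E[\LL(\hat U)]\le\inf_{\F\times\mathcal R}J+\varepsilon+12\sum_s\pi_s\big(\Rad_s+n_s^{-1/2}\big).
\]
\end{itemize}
\end{theorem}

By (i), the infimum in (iii) is at most the risk of any admissible randomized predictor with mean in $\F$. If $\F$ is convex, this covers all admissible finite mixtures of its members. Only Lipschitz functions of $f$ enter $J$, which is why the complexity of $\F$ suffices in the proof.

\begin{proof}
(i) The map $(f,\rho)\mapsto C_s^f(t)-C_{\rho_s}(t)$ is convex for each $t$ and any input law. Hence so is its maximum over $t$, and the other terms are affine. If $U$ has mean $f$ and group laws $\rho$, Jensen's inequality gives $\Delta(f_\sharp P_s,\rho_s)=0$. Thus $J(f,\rho)=\LL(U)$.

(ii) Condition on the labeled sample, fix a group $s$, and drop its index from $n_s$, $v_{s,j}$, and $M_s$. By exchangeability, $j$ is uniform on $[n+1]$, and it is independent of $v_1,\dots,v_{n+1}$. Hence $\hat U$ has law $\frac1{n+1}\sum_jM(v_j,\cdot)=\hat\rho_s$.

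Given all samples and their marks, $j$ has probabilities $D_1,\dots,D_{n+1}$. These are the spacings of $n$ uniform order statistics $\zeta_1\le\dots\le\zeta_n$, and they are independent of the $v_j$. Draw $U_j\sim M(v_j,\cdot)$ independently of $D$. By Jensen's inequality and the exchangeability of the spacings, the expected Kolmogorov distance is at most
\[
\E\sup_t\Big|\sum_j\Big(D_j-\frac1{n+1}\Big)\one_{\{U_j\le t\}}\Big|\le\E\max_{k\le n}\Big|\zeta_k-\frac k{n+1}\Big|.
\]
Since $\frac{k-1}n\le\frac k{n+1}\le\frac kn$, this maximum is at most the Kolmogorov--Smirnov statistic of the $\zeta_k$. That statistic exceeds $z$ with probability at most $2e^{-2nz^2}$ \citep{massart}, so its mean is below $2/\sqrt n$.

(iii) Keep the same notation. Let $\mu:=\hat f_\sharp P_s$, let $\mu'$ be the empirical law of the $v_j$, and let $m$ be the mean of $M$. Bounding the variance of the empirical distribution function gives $\E[\Was_1(\mu,\mu')]\le1/(2\sqrt n)$. For the new score $V:=\hat f(W)$,
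\[
Y(V-m(v_j))\le|V-v_j|+(v_j-m(v_j))_+.
\]
The second term has expectation at most $\E[\Delta(\mu',\hat\rho_s)]\le\Delta(\mu,\hat\rho_s)+1/(2\sqrt n)$.

For the first term, let $\mu''$ be the empirical law of $V$ and the references. Then $V$ is the $j$-th order statistic of $\mu''$, and $j$ is independent of $(\mu',\mu'')$. Hence $\E|V-v_j|=\E[\Was_1(\mu',\mu'')]\le1/\sqrt n$. Together with (ii), this yields
\[
\E[\LL(\hat U)]\le\E[J(\hat f,\hat\rho)]+\tfrac32\sum_s\pi_sn_s^{-1/2}.
\]
It remains to compare $J$ with $\hat J$. Let $\hat\E_s$ be the empirical mean in group $s$. Symmetrization costs a factor $2$, and so does composition with the contraction $z\mapsto z_+$. Multiplication by labels in $[0,1]$ costs nothing \citep[Chapters 4 and 6]{ledoux}. Therefore
\[
\E\sup_{f,t}\big|(\hat\E_s-\E_s)[(f-t)_+]\big|\le4\big(\Rad_s+n_s^{-1/2}\big),\qquad
\E\sup_f\big|(\hat\E_s-\E_s)[Yf]\big|\le2\Rad_s.
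\]
We conclude with $J(\hat f,\hat\rho)\le\inf J+\varepsilon+2\sup|\hat J-J|$.
\end{proof}

The procedure is efficient under \eqref{eq:slack}, including exact parity. Rounding the laws upward to the grid $\{0,1/N,\dots,1\}$ preserves \eqref{eq:slack} and does not increase $\Delta$. It thus increases $J$ by at most $1/N$. For laws on the grid, the maximum defining $\Delta$ is attained on the grid, because $C_s^f-C_{\rho_s}$ is convex between grid points. Consider features in $[-1,1]^d$ and the class
\[
\Flin:=\{x\mapsto\tfrac12+\langle\theta,x\rangle\mid\norm\theta_1\le\tfrac12\}.
\]
Step 1 is then one linear program, as is the computation of each $M_s$. With $n_s\approx\pi_sn$ and $N\approx\sqrt n$, the excess risk is $O(\sqrt{K\log(2d)/n})$. Compared with \citet{agarwal}, no classification oracle is needed, and the constraint violation does not depend on the class. In exchange, our predictor uses $S$ and need not be a mixture of members of $\F$.

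\begin{remark}[no randomization in the well-specified case]
Assume the hypotheses of Proposition~\ref{prop:stability} and $f^\star\in\F$. Let $\hat f$ minimize the empirical version of \eqref{eq:intro} over $\F$. The last two deviation bounds in the proof above give
\[
\E|\hat f-f^\star|\le\Big(96B\sum_s\big(\Rad_s+n_s^{-1/2}\big)\Big)^{1/2}.
\]
Ordinary penalized risk minimization, with a convex objective, thus estimates the optimal fair predictor.
\end{remark}

\subsection{The complexity of fair linear regression}\label{sec:complexity}

Beyond degree one, Theorem~\ref{thm:losses} rules out penalties, but not other algorithms. We now show that the degree also governs the running time of any method. \citet{woodworth} proved hardness for equalized odds imposed on the sign of a linear predictor. Here the constraint does not involve the labels, and tractability depends on the loss.

Take two groups and $X\in[-1,1]^d$. A \emph{fair learner} receives $\varepsilon\in(0,1/2)$, the weights $\pi_s$, and sample access to each group. With probability at least $2/3$, it returns a randomized predictor $U$ such that
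\[
\Kol(U)\le\varepsilon\qquad\text{and}\qquad\LL(U)\le\inf_{\Flin\cap\Eq}\LL+\varepsilon.
\]
The predictor may have any form. The running time includes the time to draw one prediction, and evaluating $\ell$ has unit cost.

In the \emph{$k$-sparse parity problem}, one observes independent pairs $(x,b)$, with $x$ uniform on $\{-1,1\}^d$ and $b\in\{-1,1\}$. The task is to distinguish the \emph{null} case $\E[b\mid x]=0$ from the \emph{planted} case $\E[b\mid x]=\frac12\prod_{i\in T}x_i$, where $T$ is an unknown set of size $k$. The known algorithms take time $d^{\Omega(k)}$; see \citet{valiant}. The \emph{sparse parity assumption} states that there is no exponent $c$ for which every $k$ admits a randomized test running in time $O_k(d^c)$.

\begin{theorem}[dichotomy for fair linear regression]\label{thm:dichotomy}
Let $\ell$ be a regular loss of degree $q$.
\begin{itemize}
\item[(i)] If $q<+\infty$, there is a fair learner running in time $O_\ell\big((d/\varepsilon)^{O(q)}\big)$.
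\item[(ii)] For every integer $1\le k\le q$ there is $\varepsilon_k>0$ with the following property. Any fair learner with running time $\mathsf T(d,\varepsilon)$ yields a test for $k$-sparse parities running in time $O_{k,\ell}(d\,\mathsf T(d+1,\varepsilon_k))$.
\end{itemize}
Under the sparse parity assumption, a polynomial-time fair learner therefore exists if and only if $q<+\infty$. If $q=+\infty$, no learner runs in time $c(\varepsilon)d^{O(1)}$, whatever the function $c$.
\end{theorem}

Item (i) lifts the predictor to its first $q$ powers and is proved in Appendix~\ref{app:degree}. For (ii), Lemma~\ref{lem:pin} imposes a binomial output law. A linear predictor supported on $T$ has this law, and the loss turns it into a function correlated with the hidden parity.

\begin{proof}[Proof of (ii)]
Since $k\le q$, some difference $H:=\ell(\cdot,y)-\ell(\cdot,y')$ is not a polynomial of degree less than $k$. A continuous function whose $k$-th finite differences all vanish is such a polynomial. Hence there exist $a,\sigma>0$ with $a+k\sigma<1$ and
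\[
\kappa:=2^{-k}\sum_{j=0}^k\binom kj(-1)^{k-j}H(a+j\sigma)\ne0.
\]
Exchanging $y$ and $y'$ if needed, we assume $\kappa<0$. Apply Lemma~\ref{lem:pin} with $\nu:=\frac12(\delta_y+\delta_{y'})$ and $I:=\{a,a+\sigma,\dots,a+k\sigma\}$. We simulate the groups as follows.
\begin{itemize}
\item In group $1$, take a sample $(x,b)$. Set $X:=x$, with $Y:=y$ if $b=1$ and $Y:=y'$ otherwise.
\item In group $2$, draw $Z'\sim\mathrm{Bin}(k,1/2)$. Set $X:=(2Z'/k-1)(1,\dots,1)$ and $h:=a+\sigma Z'$, and draw $Y\sim\nu_h$.
\end{itemize}
In both groups, append a feature equal to $1$. In the null case, the lemma gives $\LL(U)+\Kol(U)\ge L_0$ for every $U$.

In the planted case, consider
\[
f_T(x):=a+\frac{k\sigma}2+\frac\sigma2\sum_{i\in T}x_i.
\]
It belongs to $\Flin$, because $|a+k\sigma/2-1/2|+k\sigma/2\le1/2$. It equals $h$ in group $2$. In group $1$ it equals $a+\sigma Z$, where $Z:=\#\{i\in T\mid x_i=1\}\sim\mathrm{Bin}(k,1/2)$. So $f_T$ is fair. In group $1$, we also have $\ell(u,Y)=\ell(u,\nu)+bH(u)/2$ and $\E[b\mid x]=(-1)^{k-Z}/2$. Therefore
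\[
\LL(f_T)=L_0-\gamma,\qquad\gamma:=-\pi_1\kappa/4>0.
\]
Run the learner with $\varepsilon_k:=\gamma/4$. With probability at least $2/3$, its output satisfies $\LL(U)+\Kol(U)\le L_0-\gamma/2$.

Using $O_\ell(\gamma^{-2})$ fresh samples, we can estimate $\LL(U)+\Kol(U)$ within $\gamma/8$ with probability $0.99$. Comparing the estimate with $L_0-\gamma/4$, over a constant number of repetitions, distinguishes the two cases. All constants depend only on $k$ and $\ell$. Since the gap is strict, the probabilities used in the simulation can be taken rational.
\end{proof}

\section{Conclusion}

The nonconvexity of statistical parity does not prevent convex fair learning. For losses of degree one, the curvature of the risk exactly offsets an explicit and essentially unique penalty. For higher finite degrees, no such penalty exists in general, but a lifted convex program solves the linear problem. For infinite degree, that problem is at least as hard as detecting sparse parities, although it is convex without the constraint.

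Two limits remain. The convexity holds in function space, so it passes to linear and kernel models but not to the weights of a neural network. Moreover, the randomization step uses the protected attribute. It would be useful to know which overlapping measures $P_s$, such as those that arise when this attribute is hidden, still admit an exact convexity-preserving penalty in closed form.

\appendix

\section{Fair learning with a loss of finite degree}\label{app:degree}

This appendix proves Theorem~\ref{thm:dichotomy}(i). Implicit multiplicative constants depend only on $\ell$.

\subsection{Setup}

Equip $\R^q$ with the $\ell^1$ norm, and let $\psi(u):=((2u-1)^j)_{j=1}^q\in[-1,1]^q$. Fix a label $y_0$ and put $A:=\ell(\cdot,y_0)$. Up to a term free of $u$, which we drop,
\[
\ell(u,y)=A(u)-\langle\psi(u),\phi(y)\rangle.
\]
The vector $\phi(y)$ is obtained by polynomial interpolation. Since $\ell$ is bounded, $\norm{\phi(y)}_\infty\le\beta$ for a constant $\beta$. Let $\mathcal H$ be the set of maps
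\[
g(x)=\big(\langle\theta_j,x^{\otimes j}\rangle\big)_{j=1}^q,\qquad\norm{\theta_j}_1\le1.
\]
It is convex, its members take values in $[-1,1]^q$, and it contains $\psi\circ f$ for all $f\in\Flin$.

Fix a uniform grid of $[0,1]$ with mesh $1/\lceil1/\varepsilon\rceil$. For a law $\mu$ on $[-1,1]^q$ and a law $\rho$ on the grid, consider the barycentric transport cost \citep{gozlan}
\[
\mathcal D(\mu,\rho):=\inf_{V\sim\mu,\ U\sim\rho}\E\big\lVert V-\E[\psi(U)\mid V]\big\rVert_1.
\]
It is $1$-Lipschitz in $\mu$ for $\Was_1$. Indeed, couple $V'\sim\mu'$ with $V$, conditionally independently of $U$ given $V$. By Jensen's inequality,
\[
\E\norm{V'-\E[\psi(U)\mid V']}_1\le\E\norm{V'-V}_1+\E\norm{V-\E[\psi(U)\mid V]}_1.
\]

\subsection{The linear program}

Define
\[
J(g,\rho):=\int A\dd\rho+\sum_s\pi_s\Big(\beta\,\mathcal D(g_\sharp P_s,\rho)-\E_s\langle g(X),\phi(Y)\rangle\Big).
\]
For $f\in\Flin\cap\Eq$, take $g:=\psi\circ f$ and let $\rho$ be the common group law of $f$ rounded to the grid. Then $J(g,\rho)\le\LL(f)+O(\varepsilon)$.

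Draw $n$ examples per group, with empirical input laws $\hat P_s$. If $x_1,\dots,x_n$ are the inputs of group $s$, then
\[
\mathcal D(g_\sharp\hat P_s,\rho)=\min\ \frac1n\sum_{i=1}^n\Big\lVert g(x_i)-\int\psi\dd\rho^{(i)}\Big\rVert_1,
\]
where the minimum is over laws $\rho^{(1)},\dots,\rho^{(n)}$ on the grid with average $\rho$. Indeed, averaging these laws over indices with the same value of $g(x_i)$ does not increase the cost. Minimizing the empirical version of $J$ is thus a linear program of size polynomial in $n$, $d^q$, and $1/\varepsilon$. Let $(\hat g,\hat\rho)$ be a solution.

For the uniform norm, $\mathcal H$ has an $\varepsilon$-net of log-cardinality $O(d^q\log(1/\varepsilon))$. The $1$-Lipschitz functions on the cube that vanish at $0$ have one of log-cardinality $O(\varepsilon^{-q}\log(1/\varepsilon))$. Take $n$ to be a large enough multiple of $(d^q+\varepsilon^{-q})\varepsilon^{-2}\log(1/\varepsilon)$. By Hoeffding's inequality and a union bound, with probability at least $5/6$,
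\[
\Was_1(g_\sharp\hat P_s,g_\sharp P_s)+\big|(\hat\E_s-\E_s)\langle g(X),\phi(Y)\rangle\big|=O(\varepsilon)
\]
for all $g\in\mathcal H$ and both groups. On this event, $J(\hat g,\hat\rho)\le\inf_{\Flin\cap\Eq}\LL+O(\varepsilon)$.

\subsection{The randomized predictor}

Partition the cube into $O(\varepsilon^{-q})$ cells of diameter at most $\varepsilon$. Let $\bar g(x)$ be the center of the cell containing $\hat g(x)$. With $O(\varepsilon^{-q-2})$ fresh inputs per group, the empirical laws $\mu_s'$ of $\bar g$ are within total variation $\varepsilon$ of $\bar g_\sharp P_s$, with probability at least $5/6$.

Compute by linear programming an optimal kernel $M_s$ for $\mathcal D(\mu_s',\hat\rho)$, and extend it arbitrarily to the unobserved cells. Output $U\sim M_S(\bar g(X),\cdot)$. Each group law of $U$ is within total variation $\varepsilon$ of $\hat\rho$. Hence $\Kol(U)\le2\varepsilon$ and $\E[A(U)]\le\int A\dd\hat\rho+O(\varepsilon)$. Moreover,
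\[
\E_s\big\lVert\hat g(X)-\E[\psi(U)\mid W]\big\rVert_1\le\mathcal D(\mu_s',\hat\rho)+O(\varepsilon)\le\mathcal D(\hat g_\sharp P_s,\hat\rho)+O(\varepsilon).
\]
Since $U$ and $Y$ are conditionally independent given $W$, and $\norm{\phi(Y)}_\infty\le\beta$, it follows that $\LL(U)\le J(\hat g,\hat\rho)+O(\varepsilon)$. The two events hold together with probability at least $2/3$. Dividing $\varepsilon$ by a constant completes the proof.\qed

\end{document}
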